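# Sample Size Bounds from the Topology of the Empirical Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a learning problem with $W$ real parameters must have small sample complexity if its empirical risk has a simple shape on every training sample. We work in Haussler's decision theoretic model with a loss in $[0,1]$. We assume either that the sample space is countable, or that the parameter space is compact and the loss is continuous in the parameters.

We show that if, for every sample, the sets of near minimizers of the empirical risk are $(\lceil W/2\rceil-1)$-connected, then $O((W+\ln(1/\delta))/\epsilon^2)$ examples suffice to find, with probability $1-\delta$, parameters whose risk is within $\epsilon$ of optimal. The constant is absolute, and no Lipschitz bound, smoothness or convexity is assumed. Both the sample size and the degree of connectivity are best possible. In particular, path connected sublevel sets bound the sample size when there are two parameters, and give no bound when there are three. The proofs use a notion of *envelope dimension*, which can be small even when uniform convergence fails. Computational complexity is not addressed.

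## 1 Introduction

Haussler's generalization of the PAC model [Hau92] gives theoretical support to the rule of thumb that a training set should grow in proportion to the number of adjustable parameters. That support has three limitations.

1. The number of parameters alone bounds nothing. A net with two hidden units and a smooth increasing squashing function can have infinite VC dimension [Son92].

2. The additional hypotheses are quantitative, and they enter the bound. They are Lipschitz bounds in [Hau92], and counts of arithmetic operations in [GJ95].

3. The analysis passes through uniform convergence of empirical risks. This can fail even for bounded convex losses with two parameters [Fel16].

In Haussler's treatment, optimization and estimation are separate tasks, and success at the first says nothing about the second. Our purpose is to show that they are linked. If the optimization problem has a simple enough shape for *every* sample, then the rule of thumb is correct, and no quantity other than the number of parameters and the range of the loss enters the bound.

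### 1.1 Overview of the question

Let the decision rules $h_\theta$ be indexed by a set $\Theta\subseteq\mathbb R^W$. Write $\hat r_\theta(\vec z)$ for the empirical risk of $h_\theta$ on a sample $\vec z$, and $\hat r^*(\vec z)$ for its infimum over $\theta$. The solutions of the optimization problem with tolerance $\eta$ form the set

$$S(\vec z,\eta)=\{\theta\in\Theta:\ \hat r_\theta(\vec z)<\hat r^*(\vec z)+\eta\}.$$

Connectedness of these sets is a standard way to say that the empirical risk has no bad valleys [FB17, VBB19]. We ask how highly connected they must be before $W$ controls the sample size.

Recall that a space is *$j$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $j$ extends to the ball. Thus $(-1)$-connected means nonempty, $0$-connected means path connected, and $1$-connected means simply connected. The answer is the following condition.

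> **(T)** There is a $\tau>0$ such that $S(\vec z,\eta)$ is $(\lceil W/2\rceil-1)$-connected for every sample $\vec z$ and every $0<\eta\le\tau$.

Convex losses on a convex set satisfy (T). For a different example, let $\Theta$ consist of $n$ unit segments issuing from one point of the plane, and let the loss on example $z$ be half the path distance to the tip of segment $z$. Each $S(\vec z,\eta)$ is a subtree, so (T) holds. Yet a set that contains a $1/4$-optimal parameter for every distribution has at least $n$ elements. So under (T) we cannot replace $\Theta$ by a fixed grid whose size depends only on $W$ and the accuracy.

### 1.2 Summary and discussion of the results

All our sample size bounds are for a loss in $[0,1]$ and for *regular* problems. This means that either the sample space is countable, or $\Theta$ is a compact metric space and the loss is continuous in $\theta$ and measurable in the example.

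Our main result (Corollary 1) is that under (T) there is a deterministic learning method, with output in $\Theta$, whose sample complexity is

$$O\Big(\frac{W+\ln(1/\delta)}{\epsilon^2}\Big).$$

The bound does not depend on $\tau$. We also prove a version for Haussler's relative metric $d_\nu$. It has the form of the bound of Li, Long and Srinivasan [LLS01], with $W$ in place of the pseudo dimension, which may be infinite here. Theorem 3 shows that the displayed bound is optimal, and that with one degree less of connectivity there is no bound in terms of $W$, $\epsilon$ and $\delta$.

The method has other applications when $\Theta$ is compact and the loss is continuous. The same bound holds for geodesically convex losses on a $W$-dimensional CAT(0) space, whatever its curvature. It also holds when every finitely supported distribution has a unique optimal parameter in $\Theta\subseteq\mathbb R^W$. For twice continuously differentiable losses on a closed $W$-manifold, if second order stationary points are optimal for all such distributions, we obtain the bound with $W^2$ in place of $W$.

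For convex losses much is known [SSSS10, Fel16, CLY23]. In particular, bounded convex losses can be learned without a Lipschitz bound (see the discussion in [Fel16]). Without convexity, generalization has been derived from the shape of the risk under quantitative hypotheses, such as strict saddle or gradient domination inequalities [GS17, FSS18], and the constants in those hypotheses enter the bounds. We know of no earlier bound on the sample size for risk minimization that uses only the dimension of the parameter space and the topology of the sublevel sets.

### 1.3 Overview of methods used

The optimal risk is a concave function of the distribution, often called the Bayes envelope. We define the envelope dimension as the largest number of directions in which this function can have a strict peak. Flat directions of the Bayes envelope were used by Ramaswamy and Agarwal [RA16] to bound the dimension of convex surrogate losses from below.

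Small envelope dimension gives a Helly theorem for mixtures of decision rules, and from this we obtain a compression scheme in the sense of [LW86]. The passage from Helly's theorem to small determining sets follows Amenta [Ame94], and the leave-one-out argument is that of Calafiore and Campi [CC05]. To avoid a logarithmic factor we bound packing numbers by prediction from a subsample, as in [Hau95], and localize as in [BM06]. As in [CLY23], the large union bound is then applied only to functions of small variance.

On the topological side, connectivity up to half the dimension appears in the Helly theorems of Matoušek [Mat97] and of Goaoc et al. [GPP+17]. Those theorems constrain all intersections of the given sets, whereas (T) concerns one sublevel set at a time. We use the Borsuk–Ulam theorem with the distance to a skeleton as an extra coordinate, a device taken from [BFZ14]. Our counterexample adapts the use of neighborly triangulations for tight polyhedra [Ban65, Küh95]. The count of second derivatives in Theorem 4 goes back to Kuiper (see [Kui70]).

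### 1.4 Organization of the paper

Section 2 defines the envelope dimension, and section 3 derives sample size bounds from it. Section 4 bounds it under (T) and shows that the result is sharp. Section 5 gives the other applications, and section 6 discusses what remains open. The probabilistic part of the proof of Theorem 1 is in the appendix.

### 1.5 Notational conventions

Let $Z\subseteq X\times Y$ be the set of possible examples. For $z=(x,y)$ let $l_\theta(z)=l(y,h_\theta(x))\in[0,1]$ be the loss of $h_\theta$. A sample is a finite sequence in $Z$, with repetitions allowed. For a distribution $P$, the risk is $r_\theta(P)=\mathbf E(l_\theta)$, and $r^*(P)=\inf_\theta r_\theta(P)$. We write $\hat{\mathbf E}$ for the empirical mean, $\|u\|=\mathbf E|u|$, and $a_+=\max(a,0)$.

A learning method maps samples to $\Theta$. Its sample complexity $m(\epsilon,\delta)$ is the least sample size from which on, for every $P$, its output satisfies $r_\theta(P)-r^*(P)\le\epsilon$ with probability at least $1-\delta$. We define $m(\alpha,\nu,\delta)$ in the same way from the requirement $d_\nu(r_\theta(P),r^*(P))\le\alpha$, where $d_\nu(r,s)=|r-s|/(\nu+r+s)$. All implied constants are absolute.

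## 2 Envelope dimension of a learning problem

### 2.1 Peaks of the optimal risk

A *weight* is a function $w:Z\to[0,\infty)$ with finite sum $|w|$, and hence with countable support. Put

$$\langle w,u\rangle=\sum_z w(z)u(z),\qquad r^*(w)=\inf_\theta\,\langle w,l_\theta\rangle .$$

Since the loss lies in $[0,1]$, we have $|r^*(w)-r^*(w')|\le\sum_z|w(z)-w'(z)|$.

**Definition 1** A *peak of dimension* $n\ge1$ consists of a convex polytope $Q\subset\mathbb R^n$ with $0$ in its interior, an affine map $s\mapsto w_s$ from $Q$ into the weights, and an affine function $a$ on $Q$, such that $g(s)=r^*(w_s)-a(s)$ satisfies

$$g(0)>\max_{s\in\partial Q}g(s).$$

The *envelope dimension* $\dim_E$ is the supremum of the dimensions of peaks, or $0$ if there are none.

Intersecting $Q$ with a linear subspace gives peaks of all smaller positive dimensions. Also, we may always take the weights of a peak to be supported on one finite set. Indeed, each $w_s$ is a convex combination of the weights at the vertices of $Q$, so restricting them all to a suitable finite set changes $g$ uniformly by as little as we please.

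### 2.2 Two consequences for mixtures

Until Theorem 1 we take $Z$ to be the positive integers or an initial segment of them. Give $[0,1]^Z$ the product topology. Let $F$ be the closure of $\{l_\theta:\theta\in\Theta\}$, and let $K$ be its closed convex hull. Both are compact. For each weight $w$ the function $\langle w,\cdot\rangle$ is continuous on $K$, with minimum $r^*(w)$. We assume that $\dim_E\le d$, where $d\ge1$ is an integer.

**Lemma 1** *Let $w_1,\dots,w_n$ be weights and $t_1,\dots,t_n$ reals. If the inequalities $\langle w_i,u\rangle\le t_i$ have no common solution $u\in K$, then some $d+1$ or fewer of them have none.*

**Proof.** We may assume that every proper subsystem has a solution. Suppose that $n\ge d+2$. The compact convex set of vectors $(\langle w_i,u\rangle-t_i)_i$, $u\in K$, misses $(-\infty,0]^n$. By strict separation, the function

$$g(\lambda)=r^*\Big(\sum_i\lambda_iw_i\Big)-\sum_i\lambda_it_i$$

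is positive at some probability vector $\lambda$. If some $\lambda_i=0$, a solution of the other $n-1$ inequalities shows that $g(\lambda)\le0$. So a translate of the probability simplex carries a peak of dimension $n-1>d$, a contradiction. □

**Lemma 2** *If the weight $w$ is positive everywhere, then the minimizers of $\langle w,\cdot\rangle$ on $K$ form a face of dimension at most $d$.*

**Proof.** Suppose that $u_0,\dots,u_{d+1}$ are affinely independent minimizers, with average $\bar u$. The functions $u_i-\bar u$ span a space of dimension $d+1$. Choose points $z_1,\dots,z_{d+1}$ such that evaluation at them maps this space onto $\mathbb R^{d+1}$.

For $s$ in a small cube about $0$, let $w_s$ be the weight obtained by adding $s_j$ to $w(z_j)$ for each $j$. Let $a(s)=\langle w_s,\bar u\rangle$, so that $g(0)=0$. For $s\ne0$, the numbers

$$\langle w_s,u_i-\bar u\rangle=\sum_js_j(u_i-\bar u)(z_j),\qquad 0\le i\le d+1,$$

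sum to zero and are not all zero. One of them is negative, so $g(s)<0$. Since $g$ is continuous, this is a peak of dimension $d+1$, a contradiction. □

## 3 Sample size bounds from the envelope dimension

### 3.1 Compressing a list of upper bounds

A *constraint* is a pair $(z,t)$, read as the inequality $u(z)\le t$. The function

$$\psi(u)=\sum_z2^{-z}(1+u(z))^2$$

is continuous and strictly convex on $K$. If a finite list $B$ of constraints has a solution in $K$, let $u_B$ be the unique solution that minimizes $\psi$.

**Lemma 3** *Suppose that $B$ has a solution in $K$.*

1. *There is a sublist $B'$ of at most $d$ constraints with $u_{B'}=u_B$.*
2. *If some member of $K$ satisfies all the constraints of $B$ strictly, then $u_B$ is a convex combination of at most $d+1$ members of $F$.*

**Proof.** Let $w(z)=2^{1-z}(1+u_B(z))$, a positive weight. Then

$$\psi(v)-\psi(u_B)=\langle w,v-u_B\rangle+\sum_z2^{-z}(v(z)-u_B(z))^2 .$$

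Hence, on any convex set containing it, $u_B$ minimizes $\psi$ if and only if it minimizes $\langle w,\cdot\rangle$.

For each $j\ge1$, the constraints of $B$ together with $\langle w,v\rangle\le\langle w,u_B\rangle-1/j$ therefore have no solution. Lemma 1 gives a subsystem of at most $d+1$ inequalities with no solution, and it must include the added one. So it uses at most $d$ constraints of $B$. Some sublist $B'$ occurs in this way for infinitely many $j$. Then $u_B$ minimizes $\langle w,\cdot\rangle$, and hence $\psi$, among the solutions of $B'$. This proves (1).

For (2), strict feasibility is Slater's condition. So there are Lagrange multipliers $\lambda_i\ge0$, one for each constraint $(z_i,t_i)$, such that $u_B$ minimizes $\langle w,v\rangle+\sum_i\lambda_iv(z_i)$ over all of $K$. By Lemma 2, $u_B$ lies in a compact face of dimension at most $d$. By the theorems of Minkowski and Carathéodory, it is a convex combination of at most $d+1$ extreme points of this face. These are extreme points of $K$, and by Milman's theorem the extreme points of $K$ lie in $F$. □

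### 3.2 Packing numbers of the nearly optimal mixtures

Haussler's bounds use the packing numbers of the whole loss class. We bound them only near the optimum. Fix $P$, and let

$$K_\gamma=\{u\in K:\mathbf E(u)\le r^*(P)+\gamma\}.$$

**Lemma 4** *Let $0<\gamma\le1$. A subset of $K_\gamma$ whose members are pairwise more than $10\gamma$ apart in $\|\cdot\|$ has at most $(9/\gamma)^{2d}$ elements.*

**Proof.** Let $q=\lceil2/\gamma\rceil$ and $n=dq$, and draw $z_1,\dots,z_n$ independently from $P$. For $u\in K_\gamma$ let $t_u(z)=\lceil qu(z)\rceil/q$. Let $v_u=u_B$, where $B$ lists the constraints $(z_i,t_u(z_i))$.

Draw one more example, and consider the resulting $n+1$ constraints. By Lemma 3, all but at most $d$ of them can be deleted individually without changing the minimizer of $\psi$. By symmetry, the probability that $v_u(z_{n+1})>t_u(z_{n+1})$ is at most $d/(n+1)<1/q$. So the mean of $\mathbf E(v_u-u)_+$ over the sample is at most $2/q\le\gamma$.

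By Markov's inequality, $\mathbf E(v_u-u)_+\le2\gamma$ with probability at least $1/2$. In that case, since $\mathbf E(v_u)\ge r^*(P)$,

$$\|v_u-u\|=2\mathbf E(v_u-u)_++\mathbf E(u)-\mathbf E(v_u)\le5\gamma .$$

Given a finite separated set, fix a sample for which this holds for at least half of its members. These members have distinct $v_u$. Each $v_u$ is determined by at most $d$ of the $n(q+1)$ constraints $(z_i,j/q)$, $0\le j\le q$. So the set has at most

$$2\big(eq(q+1)\big)^d\le2(12e/\gamma^2)^d\le(9/\gamma)^{2d}$$

elements. □

### 3.3 The learning method

For each $u\in K$ that is a convex combination of at most $d+1$ members of $F$, fix one such list of members. Call them the *components* of $u$. Given a sample of size $m>d$, put $q=\lceil m/d\rceil$ and proceed as follows. (On smaller samples the output is arbitrary.)

1. Choose $\theta_0$ with $\hat r_{\theta_0}\le\hat r^*+1/m$.
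2. Let $t_i$ be the least multiple of $1/q$ strictly above $l_{\theta_0}(z_i)$, and let $B$ list the constraints $(z_i,t_i)$.
3. Let $f$ be a component of $u_B$ with least empirical mean.
4. Output a $\theta$ with $|l_\theta(z)-f(z)|\le1/m$ for all $z\le\max_iz_i$.

Step 3 is possible by Lemma 3, and step 4 because $f\in F$. Note that

$$\hat{\mathbf E}(f)\le\hat{\mathbf E}(u_B)\le\hat r^*+1/m+1/q\le\hat r^*+2d/m. \tag{1}$$

The rule $\theta_0$ may overfit badly. The method replaces it by a function $f$ that fits almost as well and is determined by at most $d$ examples, their thresholds, and a position in a list.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose a regular problem has $\dim_E\le d$ for an integer $d\ge1$. Then there is a learning method such that, for every $P$, all $0<\alpha,\delta<1$ and $0<\nu\le1$, and every*

$$m\ge\frac{C}{\alpha^2\nu}\Big(d\ln\frac2\nu+\ln\frac1\delta\Big),$$

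*its output satisfies $r_\theta(P)-r^*(P)\le\alpha(\nu+r^*(P))$ with probability at least $1-\delta$.*

The proof is in the appendix. The conclusion implies $d_\nu(r_\theta(P),r^*(P))\le\alpha$. Taking $\nu=1$ and $\alpha=\epsilon/2$ gives $m(\epsilon,\delta)=O((d+\ln(1/\delta))/\epsilon^2)$.

## 4 Envelope dimension and connectivity

### 4.1 Peaks and antipodal distributions

We now return to arbitrary $Z$. A peak gives a sphere of distributions on which antipodal points require different parameters.

**Lemma 5** *Suppose there is a peak of dimension $n+1$. Then there are $\beta>0$ and a continuous family $P_\xi$, $\xi\in\mathbb S^n$, of distributions on a fixed finite subset of $Z$, such that the excess risks $e_\xi(\theta)=r_\theta(P_\xi)-r^*(P_\xi)$ satisfy*

$$\max(e_\xi(\theta),e_{-\xi}(\theta))\ge\beta\quad\text{for all }\xi\text{ and }\theta .$$

**Proof.** Take the weights to be supported on one finite set. Add a constant to $a$ so that $g(0)=0$ and $g\le-b<0$ on $\partial Q$. Let $s(\xi)$ be the point of $\partial Q$ on the ray through $\xi$.

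For any $\theta$, the affine function $\langle w_s,l_\theta\rangle-a(s)$ is nonnegative at $0$, and hence at one of $s(\xi)$ and $s(-\xi)$. At that point

$$\langle w_s,l_\theta\rangle-r^*(w_s)\ge b .$$

If $w_{s(\xi)}$ were zero, this inequality would have to hold at $s(-\xi)$ for every $\theta$, contrary to the definition of $r^*$. So we may take $P_\xi=w_{s(\xi)}/|w_{s(\xi)}|$ and $\beta=b/\max_s|w_s|$. □

We want to choose nearly optimal parameters continuously in $\xi$. Condition (T) allows this only over a skeleton of about half the dimension of the sphere. The next lemma shows that this is enough.

Identify $\mathbb S^{2k+1}$ radially with the boundary of the cross-polytope. Let $T$ be any iterated barycentric subdivision of this boundary, and let $T^k$ be the union of its simplices of dimension at most $k$.

**Lemma 6** *There is a continuous map $p$ of $\mathbb S^{2k+1}$ that sends each simplex of $T$ into itself, such that for every $\xi$ at least one of $p(\xi)$ and $p(-\xi)$ lies in $T^k$.*

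**Proof.** Number the antipodal pairs of vertices $\pm v_1,\pm v_2,\dots$, and set $c_{v_j}=4^j$ and $c_{-v_j}=1$. As $v$ ranges over all vertices, the ratios $c_v/c_{-v}$ are distinct integer powers of $4$.

Let $\xi_v$ be the barycentric coordinates of $\xi$, and put $\mu(\xi)=\max_vc_v\xi_v$. Let $p(\xi)$ have barycentric coordinates proportional to $(c_v\xi_v-\mu(\xi)/2)_+$. This map is continuous and sends each simplex into itself. The numbers of nonzero coordinates of $p(\xi)$ and $p(-\xi)$ are the sizes of

$$I=\{v:c_v\xi_v>\mu(\xi)/2\},\qquad I'=\{v:c_{-v}\xi_v>\mu(-\xi)/2\}.$$

Both sets consist of vertices of one simplex, so $|I\cup I'|\le2k+2$.

If $v,v'\in I\cap I'$, then $c_v\xi_v/(c_{v'}\xi_{v'})$ and $c_{-v}\xi_v/(c_{-v'}\xi_{v'})$ both lie strictly between $1/2$ and $2$. Dividing, we see that $c_v/c_{-v}$ and $c_{v'}/c_{-v'}$ differ by a factor less than $4$, so $v=v'$. Hence $|I|+|I'|\le2k+3$, and one of the two sets has at most $k+1$ elements. □

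### 4.2 The main bound

**Theorem 2** *If $\Theta\subseteq\mathbb R^W$ and (T) holds, then $\dim_E\le2\lceil W/2\rceil+1\le W+2$.*

**Proof.** Let $k=\lceil W/2\rceil$, and suppose there is a peak of dimension $2k+2$. Take $P_\xi$ and $\beta$ from Lemma 5, and put $\kappa=\min(\beta,\tau)/(2k+4)$.

Excess risk is continuous in the distribution, uniformly in $\theta$, and every distribution on a finite set is a limit of empirical distributions. So if $T$ is fine enough, we can choose for each simplex $\sigma$ a sample $\vec z_\sigma$ such that $\hat e_\sigma(\theta)=\hat r_\theta(\vec z_\sigma)-\hat r^*(\vec z_\sigma)$ satisfies

$$|\hat e_\sigma(\theta)-e_\xi(\theta)|\le\kappa\quad\text{for all }\xi\in\sigma\text{ and }\theta\in\Theta .$$

In particular, $|\hat e_\sigma-\hat e_{\sigma'}|\le2\kappa$ when $\sigma'$ is a face of $\sigma$.

For $\dim\sigma\le k$ let

$$S_\sigma=S\big(\vec z_\sigma,(2\dim\sigma+1)\kappa\big).$$

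Each $S_\sigma$ is $(k-1)$-connected by (T), and $S_{\sigma'}\subseteq S_\sigma$ for every face $\sigma'$ of $\sigma$. We can therefore build a continuous map $\varphi:T^k\to\Theta$ with $\varphi(\sigma)\subseteq S_\sigma$, by induction on the dimension of $\sigma$. At each step the boundary of $\sigma$ is a sphere of dimension at most $k-1$ that is already mapped into $S_\sigma$, so the map extends over $\sigma$. By Tietze's theorem, extend $\varphi$ to a continuous map from the whole sphere into $\mathbb R^W$.

Now consider the map

$$\xi\mapsto\big(\varphi(p(\xi)),\ \operatorname{dist}(p(\xi),T^k)\big)$$

from $\mathbb S^{2k+1}$ to $\mathbb R^{W+1}$. Since $W+1\le2k+1$, the Borsuk–Ulam theorem gives a $\xi$ with the same image as $-\xi$. By Lemma 6 one of the two distances is zero, so both are. Thus $p(\xi)$ and $p(-\xi)$ both lie in $T^k$, and $\varphi$ sends them to the same $\theta\in\Theta$.

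Let $\sigma$ be a simplex containing $\xi$. Then $p(\xi)$ lies in a face $\sigma'$ of $\sigma$ of dimension at most $k$. So $\theta\in S_{\sigma'}$, and

$$e_\xi(\theta)\le\hat e_\sigma(\theta)+\kappa\le\hat e_{\sigma'}(\theta)+3\kappa<(2k+4)\kappa\le\beta .$$

In the same way $e_{-\xi}(\theta)<\beta$. This contradicts Lemma 5. □

Combining this with Theorem 1 gives our main result.

**Corollary 1** *Suppose a regular problem with $\Theta\subseteq\mathbb R^W$, $W\ge1$, satisfies (T). Then there is a learning method such that, for $0<\alpha,\epsilon,\delta<1$ and $0<\nu\le1$,*

$$m(\alpha,\nu,\delta)=O\Big(\frac1{\alpha^2\nu}\Big(W\ln\frac2\nu+\ln\frac1\delta\Big)\Big),\qquad m(\epsilon,\delta)=O\Big(\frac{W+\ln(1/\delta)}{\epsilon^2}\Big).$$

### 4.3 Sharpness

**Theorem 3** *There is an absolute constant $c>0$ such that the following hold for every $W\ge1$. In both parts $\Theta\subset\mathbb R^W$ is a convex polytope, the loss is continuous in $\theta$, and the lower bound applies to every learning method and all $0<\epsilon,\delta<c$.*

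1. *There is a problem satisfying (T) with $m(\epsilon,\delta)\ge c(W+\ln(1/\delta))/\epsilon^2$.*
2. *For every $n\ge1$ there is a problem in which all the sets $S(\vec z,\eta)$, $\eta>0$, are $(\lceil W/2\rceil-2)$-connected, and $m(\epsilon,\delta)\ge cn/\epsilon^2$.*

**Proof.** Let $X=\{1,\dots,n\}$, $Y=\{0,1\}$ and $Z=X\times Y$, with actions $a\in[0,1]$ and loss $|y-a|$. This loss is affine in $a$. Suppose the decision rules include all Boolean functions on $X$.

Rounding a rule to the nearest Boolean function at most doubles its excess risk. The class of Boolean functions has VC dimension $n$, and learning it requires $\Omega((n+\ln(1/\delta))/\epsilon^2)$ examples when $\epsilon$ and $\delta$ are below an absolute constant ([AB99], Theorem 5.2). So the same lower bound holds here. For (1), take $n=W$, $\Theta=[0,1]^W$ and $h_\theta(x)=\theta_x$.

For (2), let $k=\lceil W/2\rceil$ and $N\ge\max(2^n,2k+1)$. Let $\Theta\subset\mathbb R^{2k-1}\subseteq\mathbb R^W$ be the convex hull of the points $(t,t^2,\dots,t^{2k-1})$, $t=1,\dots,N$. Lift these points by appending the coordinate $t^{2k}$. The lifted points are in general position, so the lower faces of their convex hull project to a triangulation of $\Theta$.

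For any set $I$ of $k$ indices, the polynomial $\prod_{i\in I}(t-i)^2$ is monic of degree $2k$, is nonnegative, and vanishes exactly on $I$. Hence $I$ spans a lower face. Thus every $k$ vertices span a simplex of the triangulation.

Assign Boolean functions to the vertices, using each at least once, and define $h_\theta$ by affine interpolation on the simplices. Every empirical risk is then affine on each simplex.

Let $V$ be the set of vertices in $S(\vec z,\eta)$. Every point of $S(\vec z,\eta)$ has positive barycentric mass on $V$. Move it in a straight line to the point obtained by discarding its other coordinates and renormalizing. This stays in $S(\vec z,\eta)$, so it is a deformation retraction onto the subcomplex spanned by $V$. That subcomplex has the same $(k-1)$-skeleton as the full simplex on $V$, and is therefore $(k-2)$-connected. □

## 5 Some further applications

The first application covers, for example, closed balls in complete simply connected manifolds of nonpositive curvature. Neither the curvature nor the radius enters the bound.

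**Corollary 2** *Let $\Theta$ be a compact CAT(0) space of covering dimension $W\ge1$. Suppose the loss is measurable in $z$, continuous in $\theta$, and convex along geodesics. Then the bounds of Corollary 1 hold.*

**Proof.** By the Menger–Nöbeling theorem, $\Theta$ is homeomorphic to a subset of $\mathbb R^{2W+1}$. Each $S(\vec z,\eta)$ is geodesically convex, so it contracts along geodesics to any of its points. Apply Corollary 1 with $2W+1$ in place of $W$. □

Other ways of saying that the optimization problem is simple also bound the envelope dimension. Here the hypotheses concern all finitely supported distributions, and not just those with rational probabilities.

**Theorem 4** *Let $\Theta$ be compact and let the loss be continuous in $\theta$.*

1. *Suppose $\Theta\subset\mathbb R^W$, and every finitely supported $P$ has exactly one optimal parameter. Then $\dim_E\le W$.*
2. *Suppose $\Theta\subset\mathbb R^W$ is convex and the loss is $C^1$ in $\theta$. Suppose that for every finitely supported $P$, each $\theta$ with $\nabla r_\theta(P)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$ is optimal. Then $\dim_E\le W$.*
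3. *Suppose $\Theta$ is a smooth $W$-manifold without boundary and the loss is $C^2$ in $\theta$. Suppose that for every finitely supported $P$, each critical point of the risk with positive semidefinite Hessian is optimal. Then $\dim_E\le W(W+3)/2$.*

**Proof.** For (1), suppose there is a peak of dimension $W+1$, and take $P_\xi$, $\xi\in\mathbb S^W$, from Lemma 5. By compactness and uniqueness, the optimal parameter for $P_\xi$ is continuous in $\xi$. By the Borsuk–Ulam theorem it is the same at some pair of antipodal points, contradicting Lemma 5.

For (2) and (3), let $D$ be the claimed bound. Suppose there is a finitely supported peak of dimension greater than $D$, and let $\theta$ minimize $\langle w_0,l_\theta\rangle$. Then $\theta$ satisfies the stated local condition for $w_0$.

That condition depends only on the first derivatives at $\theta$ in case (2), and on the first and second derivatives in a chart in case (3). These $D$ numbers are affine functions of $s$, so they are constant on some chord of $Q$ through $0$. Hence $\theta$ is optimal for every $w_s$ on this chord (trivially so if $w_s=0$). Then $g$ is affine on the chord, and $g(0)$ cannot exceed its values at both ends. □

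In each case, if the loss is measurable in $z$, Theorem 1 gives the corresponding sample size. No bound on any derivative is needed.

## 6 Conclusion

For regular problems with bounded loss, connectivity of the near minimizers up to half the dimension makes the sample size at most linear in the number of parameters, and one degree less gives no bound. Several limitations remain.

First, (T) must hold for all samples, which is a strong demand. We do not claim that it holds for multilayer nets. It would be useful to have a version that requires it only for typical samples.

Second, we have shown that one particular near minimizer of the empirical risk generalizes. Feldman's example [Fel16] shows that an arbitrary minimizer need not. We have no efficient implementation of our method.

Third, small envelope dimension is not necessary for learning. The losses $l_\theta(z)=\mathbf 1[z\ne\theta]$ on $n\ge2$ points have pseudo dimension one, while Lemma 2, applied to the uniform weight, shows that their envelope dimension grows without bound in $n$.

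Finally, we do not know whether the factor $\ln(2/\nu)$ in Theorem 1 is needed, or whether the sample size that follows from Theorem 4(3) can be reduced from quadratic to linear in $W$.

## 7 Appendix: Proof of Theorem 1

### 7.1 Countable sample spaces

Use the method of section 3.3. Fix $P$, write $r^*=r^*(P)$, and choose $u^*\in K$ with $\mathbf E(u^*)=r^*$. Put

$$L=d\ln\frac2\nu+\ln\frac1\delta,\qquad\rho=\nu+r^*,\qquad\gamma_j=2^{-j-2}\rho,\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad\gamma=\gamma_J .$$

Then $\nu\le\rho\le2$ and $\alpha\rho/8<\gamma\le\alpha\rho/4$. Also $L/m\le\alpha^2\nu/C$, so $d$ and $\ln(3/\delta)$ are both $O(m\gamma/C)$. We take $C$ large enough for each of the steps below.

Write $\Delta(u)=\mathbf E(u)-\hat{\mathbf E}(u)$. We use Bernstein's inequality in the following form. If $|u|\le1$ and $\|u\|\le\sigma$, then for $n\le m$ independent examples, with probability at least $1-e^{-b}$,

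$$\sum_{i=1}^n\big(\mathbf E(u)-u(z_i)\big)\le\sqrt{2\sigma mb}+b. \tag{2}$$

We exhibit three events, each of probability at least $1-\delta/3$.

*Chaining.* Let $N_0=\{u^*\}$. For $1\le j\le J$, let $N_j$ be a maximal subset of $K_\gamma$ with pairwise distances greater than $10\gamma_j$. Since $K_\gamma\subseteq K_{\gamma_j}$, Lemma 4 gives $|N_j|\le(9/\gamma_j)^{2d}$. Every $u\in K_\gamma$ is within $10\gamma_j$ of $N_j$. This holds for $j=0$ too, because $\|u-u^*\|\le2r^*+\gamma\le10\gamma_0$.

Link each member of $N_j$ to a member of $N_{j-1}$ within $20\gamma_j$ of it. Apply (2) to each of these differences, with

$$b_j=2d\ln(9/\gamma_j)+j+\ln(3/\delta)=O(jL).$$

With probability at least $1-\delta/3$, every $v\in N_J$ satisfies

$$\Delta(v-u^*)\le\sum_{j=1}^J\Big(\sqrt{\frac{40\gamma_jb_j}m}+\frac{b_j}m\Big)=O\Big(\sqrt{\frac{\rho L}m}+\frac{J^2L}m\Big).$$

Since $J^2=O(1/\alpha)$, this is $O(\alpha\rho/\sqrt C)$. Thus

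$$\Delta(v-u^*)\le\gamma/4\quad\text{for all }v\in N_J. \tag{3}$$

*Compression.* For $u\in K_\gamma$ let $\tilde u=u$. For any other $u\in K$, let $\tilde u$ be the point of the segment from $u^*$ to $u$ with mean exactly $r^*+\gamma$. In both cases fix $\pi(u)\in N_J$ within $10\gamma$ of $\tilde u$.

A *name* consists of at most $d$ pairs $(i,t)$, with $1\le i\le m$ and $t\in\{1/q,\dots,(q+1)/q\}$, together with a position between $1$ and $d+1$. Given the sample, let $B'$ list the corresponding constraints $(z_i,t)$. The name denotes the component of $u_{B'}$ in the given position, if this exists. By Lemma 3, the function chosen in step 3 of the method has a name.

There are at most $(d+1)(em(q+1)/d)^d$ names. Let $b$ be the logarithm of this number plus $\ln(3/\delta)$, so that $b=O(d\ln(m/d)+\ln(1/\delta))$.

Fix a name and condition on the examples it mentions. This fixes the function $f$ that it denotes, if any. Apply (2) to the remaining examples, and note that the mentioned ones contribute at most $2d/m$ to $\Delta$. Taking a union bound over names, with probability at least $1-\delta/3$ every named $f$ satisfies

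$$\Delta(\tilde f-\pi(f))\le\sqrt{20\gamma b/m}+(b+2d)/m .$$

To bound $b/m$, note that $m/d\ge y_0$, where $y_0=C\ln(2/\nu)/(\alpha^2\nu)\ge3$. The function $(\ln y)/y$ decreases for $y\ge3$, and $\ln y_0=O(\alpha^{-1}\ln C\,\ln(2/\nu))$. Hence

$$\frac dm\ln\frac md\le\frac{\ln y_0}{y_0}=O\Big(\frac{\alpha\nu\ln C}C\Big)=O\Big(\frac{\gamma\ln C}C\Big).$$

So $(b+2d)/m=O(\gamma\ln C/C)$, and

$$\Delta(\tilde f-\pi(f))\le\gamma/4\quad\text{for every named }f. \tag{4}$$

*The tail.* Let $z_0$ be the least integer with $P\{z>z_0\}\le\gamma$. Then $P\{z\ge z_0\}>\gamma$. So with probability at least $1-e^{-\gamma m}\ge1-\delta/3$, some example is at least $z_0$, and then

$$P\{z>\max_iz_i\}\le\gamma. \tag{5}$$

Now assume (3), (4) and (5), and let $f$ be the function chosen by the method. Suppose $f\notin K_\gamma$. Then $\tilde f-u^*=\lambda(f-u^*)$ for some $0<\lambda<1$. Since $\hat{\mathbf E}(u^*)\ge\hat r^*$, inequality (1) gives $\hat{\mathbf E}(\tilde f-u^*)\le2d/m$. By (3) and (4),

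$$\gamma=\mathbf E(\tilde f-u^*)\le2d/m+\gamma/2<\gamma,$$

a contradiction. Hence $f\in K_\gamma$. By step 4 of the method and (5),

$$r_\theta(P)\le\mathbf E(f)+1/m+\gamma\le r^*+3\gamma\le r^*+\tfrac34\alpha(\nu+r^*). \tag{6}$$

### 7.2 Compact parameter spaces

Now let $Z$ be arbitrary, with $\Theta$ a compact metric space and the loss continuous in $\theta$. The continuous functions on $\Theta$ form a separable space in the supremum norm. So there is a countable set $Z_0\subseteq Z$ such that the functions $\theta\mapsto l_\theta(z)$ with $z\in Z_0$ are dense among those with $z\in Z$. Fix an enumeration of $Z_0$. The problem restricted to $Z_0$ has envelope dimension at most $d$.

Given $m$ examples, replace each by the first member of $Z_0$ whose loss is uniformly within $1/m$ of its own. This replacement is measurable, since the supremum may be taken over a countable dense subset of $\Theta$. Apply the method for $Z_0$ to the resulting sample.

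The replacement changes every risk, and hence the optimal risk, by at most $1/m$. So by (6), with probability at least $1-\delta$,

$$r_\theta(P)-r^*\le\frac2m+\frac34\alpha\Big(\nu+r^*+\frac1m\Big)\le\alpha(\nu+r^*),$$

because $3/m\le\alpha\nu/4$. □
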